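# Model Protection at the Cost of Instance Protection in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task learning (MTL), several parties train related models together, and each risks revealing its model to the others. The usual remedy is differential privacy with respect to a party's whole dataset, which can require polynomially more data than protecting single records. We show that much of this cost is unnecessary for hiding the model. We call an algorithm *model-hiding* if its output law barely changes when the distribution behind one task's records is replaced by any other, whatever the remaining tasks submit. We convert an arbitrary differentially private algorithm on $N$ records into a model-hiding algorithm that still protects every record. With $m$ tasks of $n$ records each and heterogeneity $h$, the conversion reproduces the original output once $m$ exceeds
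$$\tilde O\big(N/n+(N^2/n)^{1/3}+h\sqrt N+1\big).$$
For $h\le1$ we prove that every term is necessary. In particular, when $m\ge n$ and $h$ is bounded, hiding models costs only a polylogarithmic factor more data than protecting records. The general conversion is not computationally efficient. For well-conditioned low-rank regression, we give a polynomial-time model-hiding algorithm that attains the non-private rate, up to logarithms, when $m$ is at least $n$ times the rank.

## 1 Introduction

Multi-task learning lets parties with little data benefit from one another. The information they share can also tell one participant how another's inputs are related to its outputs, for example which treatment works at a given hospital. Liang et al. [1] formulated this as the *model-protection problem*. They observed that instance protection, which hides a single record, does not address it. They therefore required differential privacy (DP) with respect to a task's entire dataset. This task-level, or user-level, requirement is now standard in private MTL [4–6].

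Task-level privacy is expensive. Suppose that an instance-protected algorithm needs $N$ records and that each task holds $n$, so that $N/n$ tasks supply enough data. The group-privacy conversion in [1], combined with subsampling, needs about $N$ tasks. The conversion of Ghazi et al. [2] needs about $N/\sqrt n$, and this cannot be improved in general.

However, a dataset contains both the task's model and the sampling noise of its particular records. Task-level privacy hides both, while the model-protection problem is motivated by the first. We ask what it costs to hide the distribution that generated a task's records, and hence its true model, while continuing to protect each record. We allow this distribution to be arbitrary, and we let the adversary choose all the other tasks' data.

We determine the cost up to logarithmic factors. Table 1 compares the conversions. At $n=\sqrt N$, its rows give $N$, $N^{3/4}$ and $N^{1/2}$ tasks. The last is the number needed merely to collect $N$ records.

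**Table 1.** Tasks needed to reproduce an instance-protected algorithm on $N$ records. The tasks are identically distributed, $n\le N^2$, $\epsilon$ is constant, and logarithms are omitted.

| Conversion | What is hidden | Number of tasks |
|---|---|---|
| Group privacy [1] | a task's dataset | $N$ |
| Ghazi et al. [2] | a task's dataset | $N/\sqrt n$, optimal |
| This paper | a task's distribution, and each record | $N/n+(N^2/n)^{1/3}$, optimal |

The main observation concerns a private algorithm that is run on a random subset of a pool of records. Adding a *given* record to the pool can change output probabilities by a constant factor. We show that adding a *random* record, distributed like the pool, changes them by a factor of only $1+\tilde O(N^{-1/2})$, apart from a negligible additive term. This is true even for an observer who knows the whole pool. About $\sqrt N$ random records can therefore be added almost unnoticed.

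Privacy must also hold for tasks that do not resemble the pool. Our curator therefore tests each task's influence on held-out records. The test needs far fewer records than learning the task's distribution would.

Our contributions are the following.

- We give a conversion from instance protection to model hiding that applies to every algorithm and preserves its output law (Theorems 1 and 3).
- We prove that its dependence on $N$, $n$ and the heterogeneity is optimal. The same saving is impossible under task-level privacy or with $\delta=0$ (Theorem 5 and Corollary 2).
- We give a polynomial-time model-hiding algorithm for low-rank multi-task regression (Theorems 2 and 4).

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 presents the algorithms and results, and Section 5 concludes. All proofs are in the supplemental materials.

## 2 Related Works

### 2.1 Privacy-Preserving MTL Approaches

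Liang et al. [1] add Wishart noise to the covariance of the model matrix. We use their problem but not their privacy theorem, because additive Wishart noise is known not to be $(\epsilon,0)$-DP. Indeed, the release always dominates $\mathbf w\mathbf w^{\rm T}$ when a model $\mathbf w\ne0$ is present, and fails to do so with positive probability when all models are zero.

Jain et al. [4] and Snedeker et al. [5] learn shared linear representations under task-level DP. Aliakbarpour et al. [6] compare several task-level notions. All of these protect the realized dataset.

### 2.2 Related Notions and Conversions

***Instance-level to task-level privacy.*** Bun et al. [3] give a general conversion when $n$ is about $N^2$. Ghazi et al. [2, Theorem 11] handle every $n$ with $\tilde O(N/\sqrt n+1)$ tasks. Their conversion, like ours, is not computationally efficient. It is the closest earlier result.

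***Distribution privacy.*** Our definition is an instance of Pufferfish privacy [7] and distribution privacy [8]. It rules out inference of properties of a participant's distribution, a threat demonstrated in collaborative learning [11]. The mechanisms in [9,10] calibrate noise to a specified family of distributions, using Wasserstein distances or assumptions such as Gaussianity. When all distributions are allowed, point masses make the Wasserstein calibration as large as the task-level sensitivity. Our algorithms need no specified family.

### 2.3 Techniques

Testing an algorithm's local privacy before running it follows propose-test-release [12] and [2]. The use of subsampling to make a one-sided guarantee two-sided appears in [13]. The order-two case of our test is a classical cross-product statistic [14]. Our low-rank algorithm uses the noisy power method [15] with cross-sample moments [16]. The lower bounds use fingerprinting [17], in a Bayesian form related to [18].

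## 3 Preliminaries and the Proposed Problem

Task $i\in[m]$ holds a dataset $\mathcal D_i\in\mathcal X^n$. A trusted curator runs a randomized algorithm $\mathcal M$ and publishes its output. Each task then computes its own model from this output and its own data. The other tasks' models are thus post-processings of the output and of $\mathcal D_{[-i]}$.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal M(D)(\mathcal S)$ | probability that $\mathcal M$ outputs an element of $\mathcal S$ on input $D$ |
| $Pf$ | $\mathbb E_{x\sim P}f(x)$ |
| $\Vert X\Vert_r$ | $(\mathbb E\vert X\vert^r)^{1/r}$ for a real random variable $X$ |
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $c,\ C$ | sufficiently small and sufficiently large positive constants |
| $L$ | $\log(2mn/\delta)$; the symbols $\tilde O,\tilde\Omega$ hide powers of $L$ |

Two laws are *$(\epsilon,\delta)$-close* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

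**Definition 1.** $\mathcal M$ is *$(\epsilon,\delta)$-instance-protected* if replacing one record gives $(\epsilon,\delta)$-close output laws. It is *$(\epsilon,\delta)$-task-private* if the same holds for replacing one dataset.

**Definition 2 (Model hiding).** $\mathcal M$ is *$(\epsilon,\delta)$-model-hiding* if, for every $i$, every fixed $\mathcal D_{[-i]}$ and all distributions $P,P'$ on $\mathcal X$, its output laws under $\mathcal D_i\sim P^n$ and $\mathcal D_i\sim P'^n$ are $(\epsilon,\delta)$-close.

Definition 2 protects every functional of the task's distribution, including its best predictor. Its only assumption is that the protected task's records are i.i.d.

**Remark 1.** Model hiding is weaker than task privacy. It does not protect against an adversary who already knows most of the task's records. If an algorithm is both model-hiding and instance-protected, and $t$ of the task's records are known or arbitrary, then chaining the guarantees gives parameters $((2t+1)\epsilon,\ (2t+1)e^{2t\epsilon}\delta)$.

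Task relatedness is needed only for accuracy.

**Definition 3.** Distributions $P_1,\dots,P_m$ have *heterogeneity at most $h$* if $P_i\le(1+h)P_j$ as measures for all $i,j$.

## 4 Methodology

For the algorithms, let $0<\epsilon\le1$ and $0<\delta\le1/2$.

### 4.1 The General Framework

Let $\mathcal A$ be any algorithm on $N$ records that is $(1,\delta_0)$-DP under replacement of a record, where
$$\delta_0=\delta^2/(200m^2n^2).$$
It may be interactive or iterative internally. We feed it records in random order, so it may be taken to be symmetric. We take its output set to be countable, which rounding ensures. Set
$$q=2\lceil3L\rceil,\qquad b=\Big\lfloor\frac n{3q^2+1}\Big\rfloor,\qquad \gamma=\frac\epsilon{10},\qquad N_0=\frac{\gamma^2mb}{16},\qquad \lambda=\frac{N_0}{11N\sqrt q}.$$

***Influence of a record.*** For a pool $T=(x_1,\dots,x_M)$, let $F(T)$ be the law of $o\sim\mathcal A(x_I)$, where $I$ is a uniform $N$-subset of $[M]$. If $M<N$, let $F(T)$ output a failure symbol $\bot$. For $M>N$, define
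$$a_o(I,x)=\frac1N\sum_{l\in I}\min\Big\{e,\ \frac{\mathcal A(x_{I-l},x)(o)}{\mathcal A(x_I)(o)}\Big\}-1,$$
$$\Delta_o=\frac{\mathbb E_{I,l,t}\big[\mathcal A(x_{I-l+t})(o)-e\,\mathcal A(x_I)(o)\big]_+}{F(T)(o)}.$$
In the second formula, $I$, $l\in I$ and $t\notin I$ are uniform. The *influence* of $x$ on the output $o$ is
$$\psi^T_o(x)=\tfrac12\,\mathbf 1\{\Delta_o\le M^{-1/2}\}\ \mathbb E[a_o(I,x)\mid T,o].$$
It lies in $[-1,1]$. We also allow a blank record $*$, which adds nothing to a pool, and we put $\psi_o^T(*)=0$.

***The test.*** Given functions $\psi_o$ indexed by a random $o$, let $K(x_1,\dots,x_q)=\mathbb E_o\prod_j\psi_o(x_j)$. Given $q$ blocks of $b$ records, compute
$$S_1=\sum K(x_1,\dots,x_q),\qquad S_2=\sum K(x_1,\dots,x_q)^2.$$
The sums range over the $b^q$ ways of choosing one entry from each block. The blocks *pass* if
$$S_1\le(\sqrt q\,\lambda)^q\quad\text{and}\quad S_2\le\lambda^{2q}.\tag{1}$$
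When testing $\psi^T$, we take $o\sim F(T)$.

***Good inputs.*** View an input $D$ as an $m\times n$ array, possibly containing blanks. The first $b$ entries of each row are training entries. The next $3q^2b$ form $3q$ test groups, each with $q$ blocks of size $b$.

Let $T(D)$ be the pool of non-blank training entries, and write $F(D)=F(T(D))$. Let $T_{i,t}$ be this pool with row $i$ cut off after its first $t$ entries. We call $D$ *good* if:

- $|T(D)|\ge N_0+b$; and
- for all $i$ and $0\le t<b$, every test group of row $i$ passes the test for $\psi^{T_{i,t}}$.

***Thinning.*** The outcome of these tests could itself leak information. We smooth it by two rounds of subsampling. The operation $\mathrm{Thin}_p$ tosses an independent coin of success probability $p$ for every row and every entry. It blanks an entry unless both its coin and its row's coin succeed. Define
$$\phi(D)=\mathbb P[\mathrm{Thin}_{1/2}(D)\text{ is not good}],\qquad \omega(D)=\min\{1,\eta/\phi(D)\},$$
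where $\eta=\delta^2/4$. Let $\beta=\delta/2$.

**Algorithm 1: Model-hiding conversion**

Repeat until an output is produced:

1. With probability $\beta/(1+\beta)$, output $\bot$.
2. Draw $D'=\mathrm{Thin}_\gamma(D)$.
3. With probability $\omega(D')$, draw $D''=\mathrm{Thin}_{1/2}(D')$ and output a sample from $F(D'')$.

Two cases, which depend only on the parameters, are handled separately. If $b\ge1$ and $\lambda^2<q$, output $\bot$. If $b=0$, run $\mathcal A$ on the first records of $N$ random distinct tasks when $m\ge2N/\epsilon$, and output $\bot$ otherwise.

### 4.2 An Efficient Instantiation for Low-Rank Regression

For a sum with Gaussian noise, the test reduces to inner products. Given two blocks of $b$ vectors, the *inner-product test* passes if
$$\sum\langle z,z'\rangle\le4\quad\text{and}\quad\sum\langle z,z'\rangle^2\le4,$$
where $z$ ranges over one block and $z'$ over the other. Since the blocks are independent, the first sum estimates the squared norm of the population mean, scaled by $b^2$. Ordinary task-level clipping instead measures the empirical mean, which is much longer in high dimension.

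Let the records be $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$, and let $k$ be the target rank. In all statements about Algorithm 2, use $L=\log(2mnd/\delta)$, $q=2\lceil3L\rceil$ and
$$b=\Big\lfloor\frac n{150q^2}\Big\rfloor,\quad \ell=\min\{d,\lceil C(k+L)\rceil\},\quad \Gamma=C(L\sqrt d+b),\quad s=\frac{80q^{3/2}}\epsilon.$$
Let $\mathrm{clip}$ denote projection onto the unit ball. Each step below uses fresh records. If $b=0$, all models are set to zero.

**Algorithm 2: Model-hiding low-rank estimator**

1. Let $\mathbf U$ be an orthonormal basis for the columns of a $d\times\ell$ standard Gaussian matrix.
2. Repeat $q$ times:
   - For each task, set $\mathbf v_i=\mathrm{clip}(\mathbf U^{\rm T}\bar{\mathbf g}_i/2)$, where $\bar{\mathbf g}_i$ is the average of $y\mathbf x$ over $b$ records.
   - For each task, run $72q$ inner-product tests on vectors $z=\mathrm{clip}(y\mathbf x/\Gamma)$. Accept the task if fewer than one sixth fail.
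   - Using $b$ further such vectors per task, publish $\sum_{i\text{ accepted}}\sum_{j\le b}z_{ij}\mathbf v_i^{\rm T}+s\mathbf G$, where $\mathbf G$ is standard Gaussian.
   - Replace $\mathbf U$ by an orthonormal basis for the columns of the published matrix.
3. Task $i$ computes $\hat{\mathbf w}_i=\mathrm{clip}(\mathbf U\mathbf U^{\rm T}\bar{\mathbf g}_i)$ from $b$ records and keeps it to itself.

### 4.3 Privacy Guarantees

Neither guarantee assumes that the tasks are related or that a regression model holds.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-model-hiding and $(\epsilon,\delta)$-instance-protected.

**Theorem 2.** Algorithm 2 runs in polynomial time, and its published transcript is $(\epsilon,\delta)$-model-hiding.

### 4.4 Utility Analyses

**Theorem 3 (General conversion).** Let $\mathcal D_i\sim P_i^n$ independently, where the $P_i$ have heterogeneity at most $h$. Suppose that
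$$m\ \ge\ \frac{CL^3}{\epsilon^2}\left(\frac Nn+\Big(\frac{N^2}n\Big)^{1/3}+h\sqrt N+1\right).\tag{2}$$
Then, jointly with the data, the output of Algorithm 1 is within total variation distance $\delta$ of the output of $\mathcal A$ on the records at $N$ distinct random positions. These positions are independent of the data, and their law is invariant under permutations of the tasks.

The positions are essentially a uniform sample from the thinned pool. If all $P_i$ equal $P$, the selected records are i.i.d. from $P$. Every accuracy guarantee of $\mathcal A$ then carries over, with failure probability increased by at most $\delta$.

**Corollary 1.** Let $\epsilon$ be constant.

1. If $h=O(1)$ and $m\ge n$, a total of $mn\ge CL^6N$ records suffices.
2. Consider binary classification tasks with a common feature distribution and arbitrary labeling rules. Flip each label with probability $1/4$, and group each task's records into episodes of constant size. Any $(1,\delta_0)$-DP algorithm on $N$ such episodes can be converted using $\tilde O(N/n+\sqrt N)$ tasks.

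**Theorem 4 (Low rank).** Suppose that all records are independent, and that those of task $i$ satisfy $\mathbf x\sim\mathcal N(0,\mathbf I_d)$ and $y\mid\mathbf x\sim\mathcal N(\langle\mathbf w_i,\mathbf x\rangle,1)$, with $\|\mathbf w_i\|\le1$. Let $\mathbf W=[\mathbf w_1,\dots,\mathbf w_m]$. Suppose that $\mathbf W\mathbf W^{\rm T}/m$ has rank $k$ and nonzero eigenvalues in $[c_0/k,C_0/k]$, for constants $c_0,C_0>0$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\max_i\|\hat{\mathbf w}_i-\mathbf w_i\|^2=\tilde O\left(\frac kn+\frac{kd}{mn}+\frac{k^2d}{m^2\epsilon^2}\Big(1+\frac d{n^2}\Big)\right).$$
For constant $\epsilon$ and $m\ge kn$, the error is $\tilde O(k/n+kd/(mn))$.

The last expression is the usual non-private rate, namely the number of parameters divided by the number of records. For comparison, under task privacy and the same conditioning, the privacy term in [5] is $\tilde O(k^3d^2/(m^2\epsilon^2))$.

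### 4.5 Lower Bounds

Consider tasks whose models are scattered around a common center:
$$\mu\sim\mathcal N(0,\mathbf I_d/d),\qquad \mathbf w_i\mid\mu\sim\mathcal N(\mu,\tau^2\mathbf I_d/d),\qquad P_i=\mathcal N(\mathbf w_i,\mathbf I_d).$$
All draws are conditionally independent. An algorithm *finds the center* if its output $O$ lies in the unit ball and $\mathbb E\langle O,\mu\rangle\ge1/2$.

**Theorem 5.** Suppose that $\mathcal M$ finds the center, and let $\delta\le d^{-1/2}$.

1. If $\mathcal M$ is $(1,\delta)$-model-hiding, then $m\ge c\,\big(d/n+(d^2/n)^{1/3}+\tau\sqrt d\big)$.
2. If $\mathcal M$ is $(1,\delta)$-task-private, then $m\ge cd/\sqrt n$.
3. If $\mathcal M$ is $(1,0)$-model-hiding, then $m\ge cd$.

When $n\le d/16$, parts 1 and 2 hold even if one task is exempt from protection. They therefore also apply to a model delivered privately to that task.

**Corollary 2 (Optimality).** For every $N$, every $h\in[0,1]$ and $0<\delta\le c/\sqrt N$, there is a $(1,\delta_0)$-DP algorithm $\mathcal A$ on $N$ records with the following property. Any $(1,\delta)$-model-hiding algorithm that satisfies the conclusion of Theorem 3 for all task families of heterogeneity at most $h$ needs
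$$m=\tilde\Omega\big(N/n+(N^2/n)^{1/3}+h\sqrt N+1\big).$$
If it is $(1,\delta)$-task-private, it needs $m=\tilde\Omega(N/\sqrt n)$, even for $h=0$.

## 5 Conclusions

For constant $\epsilon$ and $h\le1$, we have determined, up to logarithms, how many tasks a general conversion from instance protection to model hiding requires. When there are at least as many tasks as records per task, the overhead in data is polylogarithmic. In this regime, the polynomial overhead of task-level privacy comes from hiding the realized sample. Our constants and logarithmic factors are not optimized. The optimal dependence on $\epsilon$, and efficient conversions beyond Gaussian sums, remain open.

## References

[1] J. Liang, Z. Liu, J. Zhou, X. Jiang, C. Zhang, F. Wang. Model-protected multi-task learning. arXiv:1809.06546.

[2] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS, 2023. arXiv:2309.12500.

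[3] M. Bun et al. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC, 2023.

[4] P. Jain, J. Rush, A. Smith, S. Song, A. Thakurta. Differentially private model personalization. NeurIPS, 2021.

[5] C. Snedeker, X. Zhou, R. Bassily. Private model personalization revisited. arXiv:2506.19220.

[6] M. Aliakbarpour, K. Bairaktari, A. Smith, M. Swanberg, J. Ullman. Privacy in metalearning and multitask learning: Modeling and separations. arXiv:2412.12374.

[7] D. Kifer, A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. ACM TODS, 2014.

[8] Y. Kawamoto, T. Murakami. Local obfuscation mechanisms for hiding probability distributions. ESORICS, 2019.

[9] W. Zhang, O. Ohrimenko, R. Cummings. Attribute privacy: Framework and mechanisms. FAccT, 2022.

[10] M. Chen, O. Ohrimenko. Protecting global properties of datasets with distribution privacy mechanisms. AISTATS, 2023.

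[11] L. Melis, C. Song, E. De Cristofaro, V. Shmatikov. Exploiting unintended feature leakage in collaborative learning. IEEE S&P, 2019.

[12] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.

[13] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. ICML, 2024.

[14] S. X. Chen, Y.-L. Qin. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics, 2010.

[15] M. Hardt, E. Price. The noisy power method: A meta algorithm with applications. NeurIPS, 2014.

[16] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. NeurIPS, 2022.

[17] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

[18] S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.

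---

# Supplemental Materials

## Appendix A. Standard Facts

**(F1) Hoeffding's inequality.** Take $j$ variables in an interval of length $a$, either independent or sampled without replacement. For $r\ge2$, their average differs from its mean by at most $Ca\sqrt{r/j}$ in $L_r$.

**(F2) Paley–Zygmund inequality.** If $\mathbb EX>0$ and $\mathbb EX^2\le e^{1/2}(\mathbb EX)^2$, then $\mathbb P[X>\mathbb EX/4]\ge\frac9{16}e^{-1/2}>\frac13$.

**(F3) Hölder's inequality.** If an event $\mathcal S$ has probability $u$, then
$$|\mathbb E[\mathbf 1_{\mathcal S}f]|\le\|f\|_q\,u^{1-1/q}\le e\|f\|_q\,(u+e^{-q}).$$

**(F4) Gaussian hypercontractivity.** A degree-$j$ polynomial $f$ in standard Gaussian variables satisfies $\|f\|_q\le q^{j/2}\|f\|_2$ for $q\ge2$.

**(F5) Composition and subsampling.** If two $J$-round processes have $(\epsilon,\delta)$-close next-output laws after every common history, their transcripts are $(J\epsilon,J\delta)$-close. Running a $(1,\delta_0)$-DP algorithm on $N$ of $m$ records, chosen uniformly without replacement, is $((e-1)N/m,\delta_0)$-DP.

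## Appendix B. Lemmas

The first lemma bounds the effect of a random record by its mean influence.

**Lemma 1.** Let $T$ be a pool of size $M>N$, let $\mathcal S$ be an event, and put $u=F(T)(\mathcal S)$. For every record $x$, we have $F(T+x)(\mathcal S)\le eu+\delta_0$. For every distribution $P$ on $\mathcal X\cup\{*\}$,
$$\mathbb E_{x\sim P}F(T+x)(\mathcal S)\le u+\frac{2eN}M\,\|P\psi^T_o\|_q\,(u+e^{-q})+3\delta_0\sqrt M.$$

*Proof.* A blank changes nothing. For $x\ne*$ and $p=N/(M+1)$,
$$F(T+x)=(1-p)F(T)+p\,\mathbb E_{I,l}\,\mathcal A(x_{I-l},x).$$
The first claim follows from the privacy of $\mathcal A$.

Privacy also gives $\sum_o[\mathcal A(X')(o)-e\mathcal A(X)(o)]_+\le\delta_0$ for neighboring $X,X'$. Hence
$$\mathbb E_{I,l}\,\mathcal A(x_{I-l},x)(\mathcal S)\le u+\mathbb E_o\big[\mathbf 1_{\mathcal S}\,\mathbb E[a_o(I,x)\mid T,o]\big]+\delta_0.$$
For the same reason $\mathbb E_o\Delta_o\le\delta_0$, so $\mathbb P[\Delta_o>M^{-1/2}]\le\delta_0\sqrt M$. Since $|a_o|\le2$, we obtain
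$$F(T+x)(\mathcal S)\le u+2p\,\mathbb E_o[\mathbf 1_{\mathcal S}\psi_o^T(x)]+3\delta_0\sqrt M.$$
Average over $x$ and apply (F3). ∎

The next lemma is the main step. It shows that a record resembling the pool has very small mean influence, whatever $\mathcal A$ is.

**Lemma 2.** Let $T=(x_1,\dots,x_M)$, with $M\ge4N$, have independent entries $x_t\sim Q_t$. Suppose that $(1+h)^{-1}\le dP/dQ_t\le1+h$ for all $t$. Given $T$, draw $o,o'$ independently from $F(T)$. For $r\ge2$, with norms taken over $(T,o,o')$,
$$\|P\psi^T_o\|_r\le C\sqrt r\Big(\frac1{\sqrt M}+\frac h{\sqrt N}\Big),\qquad \big\|P[\psi^T_o\psi^T_{o'}]\big\|_r\le C(1+h)\sqrt{\frac rN}.$$

*Proof.* We use the records that $\mathcal A$ did not see to estimate the mean influence, and then evaluate this estimate by an exchange identity. Let $I,I'$ be the subsets that generated $o,o'$. For weights $u_1,\dots,u_M$, let $\bar u_J$ be their average over $J$, and put
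$$X(u)=\frac1{M-N}\sum_{t\notin I}u_t\,a_o(I,x_t),\qquad Y(u)=\bar u_I-\bar u_{I^c}=\frac M{M-N}\big(\bar u_I-\bar u_{[M]}\big).$$

*Step 1: the exchange identity.* Fix $T$, $o$ and weights that do not depend on $I$. By Bayes' rule,
$$\mathbb E[X(u)+\bar u_{I^c}\mid T,o]=\frac{\mathbb E_{I,l,t}\big[u_t\min\{e\mathcal A(x_I)(o),\ \mathcal A(x_{I-l+t})(o)\}\big]}{F(T)(o)},$$
where $I,l,t$ on the right are uniform. Replacing the minimum by its second argument changes the right side by at most $\Delta_o\max_t|u_t|$.

The set $I-l+t$ is a uniform $N$-subset, and $t$ is a uniform element of it. After the replacement, the right side is therefore $\mathbb E[\bar u_I\mid T,o]$. Thus
$$\big|\mathbb E[X(u)-Y(u)\mid T,o]\big|\le\Delta_o\max_t|u_t|.\tag{3}$$

*Step 2: the first bound.* Take $u_t=\rho_t:=(dP/dQ_t)(x_t)$, so that $|u_t-1|\le h$. Given $(I,x_I,o)$, the records outside $I$ are independent and have their original laws. Each summand of $X(u)$ then has mean $Pa_o(I,\cdot)$. By (F1),
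$$\|X(u)-Pa_o(I,\cdot)\|_r\le C(1+h)\sqrt{r/M}.$$
Given $T$ alone, $I$ is uniform, so (F1) also gives $\|Y(u)\|_r\le Ch\sqrt{r/N}$.

Now take conditional expectations given $(T,o)$, which does not increase $L_r$ norms. If $\Delta_o>M^{-1/2}$, then $\psi_o^T=0$. Otherwise $2P\psi_o^T=\mathbb E[Pa_o(I,\cdot)\mid T,o]$, and the error in (3) is at most $(1+h)M^{-1/2}$. The first bound follows.

*Step 3: the second bound.* Take
$$u_t=\rho_t\,a_{o'}(I',x_t)\,\mathbf 1\{t\notin I'\},\qquad g=P[a_o(I,\cdot)\,a_{o'}(I',\cdot)].$$
Then $|u_t|\le2(1+h)$ and $|g|\le4$. The pairs $(I,o)$ and $(I',o')$ are independent given $T$. This has three consequences. First, (3) holds conditionally on $(T,o,I',o')$. Second, (F1) gives $\|Y(u)\|_r\le C(1+h)\sqrt{r/N}$. Third,
$$4P[\psi_o^T\psi_{o'}^T]=\mathbf 1\{\Delta_o,\Delta_{o'}\le M^{-1/2}\}\ \mathbb E[g\mid T,o,o'].$$

Given $(I,I',x_{I\cup I'},o,o')$, the remaining records are independent with their original laws. Hence $X(u)$ is within $C(1+h)\sqrt{r/M}$ of $\theta g$ in $L_r$, where $\theta=|I^c\cap I'^c|/(M-N)$. Applying (F1) to the random set $I^c$ gives $\|\theta-(1-N/M)\|_r\le C\sqrt{r/M}$. Therefore
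$$\|X(u)-(1-N/M)g\|_r\le C(1+h)\sqrt{r/M}.$$
Take conditional expectations given $(T,o,o')$, apply (3), and use $1-N/M\ge3/4$. ∎

The third lemma shows that the test detects a large mean influence.

**Lemma 3.** Let $q\ge2$ be even and $\lambda^2\ge q$. Let the entries of the blocks be i.i.d. from $P$. For independent indices $o,o'$, put
$$\alpha=b\|P\psi_o\|_q,\qquad \nu=b\|P[\psi_o\psi_{o'}]\|_q.$$

1. Test (1) fails with probability at most $(\nu/\lambda^2)^q+\big((\alpha^2+\nu)/(q\lambda^2)\big)^q$.
2. Suppose that $\|\psi_o(x)\|_q\le1$ for every $x$. If $\nu\ge2\lambda^2$ or $\alpha\ge2\sqrt q\lambda$, the test fails with probability at least $1/3$.

*Proof.* Independence of the blocks gives $\mathbb ES_1=\alpha^q$ and $\mathbb ES_2=\nu^q$. With Minkowski's inequality, it also gives
$$\mathbb ES_1^2=\mathbb E_{o,o'}\big(b(b-1)P\psi_o\,P\psi_{o'}+bP[\psi_o\psi_{o'}]\big)^q\le(\alpha^2+\nu)^q.$$
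Part 1 follows from Markov's inequality.

For part 2, expand $S_2^2$ as a sum over pairs of tuples. Group the pairs by the set $J$ of blocks in which they use the same position. There are at most $b^{2q-|J|}$ pairs for each $J$. Given the first tuple, the mean of $K^2$ at the second is
$$\mathbb E_{o,o'}\Big[\big(P[\psi_o\psi_{o'}]\big)^{q-|J|}\prod_{j\in J}\psi_o(x_j)\psi_{o'}(x_j)\Big]\le(\nu/b)^{q-|J|},$$
by Hölder's inequality. Summing over $J$ gives $\mathbb ES_2^2\le\nu^q(1+\nu)^q$.

If $\nu\ge2\lambda^2\ge2q$, then $\mathbb ES_2^2\le e^{1/2}(\mathbb ES_2)^2$ and $\mathbb ES_2/4\ge\lambda^{2q}$. Apply (F2).

Otherwise $\nu<2\lambda^2$ and $\alpha\ge2\sqrt q\lambda$, so $\nu/\alpha^2\le1/(2q)$. Then $\mathbb ES_1^2\le e^{1/2}(\mathbb ES_1)^2$ and $\mathbb ES_1/4\ge(\sqrt q\lambda)^q$. Apply (F2) again. ∎

We can now add a whole task, one record at a time.

**Lemma 4.** Use the parameters of Section 4.1, with $b\ge1$ and $\lambda^2\ge q$. Put $\zeta=e^{-q}+3\delta_0\sqrt{mn}$. Let $D$ be any array with a blank row. Fill that row with $R\sim P^n$, where $P$ is any distribution on $\mathcal X\cup\{*\}$. For every event $\mathcal S$,
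$$\mathbb E\big[\mathbf 1\{D+R\text{ is good}\}\,F(D+R)(\mathcal S)\big]\le eF(D)(\mathcal S)+4b\zeta.$$

*Proof.* If $|T(D)|<N_0$, then $D+R$ is never good. Otherwise, let $T_t$ consist of $T(D)$ and the first $t$ entries of $R$. Each such pool has size at least $N_0\ge11qN$.

Call $T_t$ *safe* if $b\|P\psi_o^{T_t}\|_q<2\sqrt q\lambda=2N_0/(11N)$. Define
$$f_t=\mathbb E\big[\mathbf 1\{T_0,\dots,T_{t-1}\text{ are safe}\}\,F(T_t)(\mathcal S)\big].$$
Since $4e<11$, Lemma 1 gives $f_{t+1}\le(1+1/b)f_t+\zeta$. Hence $f_b\le eF(D)(\mathcal S)+eb\zeta$.

Suppose instead that some $T_t$ with $t<b$ is unsafe, and take the first one. The test groups of $R$ are independent of its training entries. By Lemma 3, they all pass for this pool with probability at most $(2/3)^{3q}\le\zeta$. Adding the two contributions proves the lemma. ∎

## Appendix C. Proofs of the Results in the Main Text

### C.1 Proof of Theorem 1

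If $b=0$, the algorithm is task-private by (F5), which implies both claims. A constant output is also private. Assume therefore that $b\ge1$ and $\lambda^2\ge q$.

Let $G(D)=\mathbb EF(\mathrm{Thin}_{1/2}(D))$. With $D'=\mathrm{Thin}_\gamma(D)$, put
$$H(D)=\mathbb E[\omega(D')G(D')],\qquad Z(D)=\mathbb E\,\omega(D').$$
The output law of Algorithm 1 is
$$\mathcal M(D)=\frac{H(D)+\beta\mathbf 1_\bot}{Z(D)+\beta}.\tag{4}$$

We prove both guarantees together. Write the input as $D^0+R$. For model hiding, $R\sim P^n$ is a row. For instance protection, $R$ is one fixed entry. In each case, $D^0$ has blanks in place of $R$.

Let $D',D''$ be the successive thinnings of $D^0$, and let $R',R''$ be what survives of $R$. The *coin of $R$* means its row coin in the first case and its entry coin in the second.

In the second thinning, the coin of $R$ fails with probability $1/2$. Hence $\phi(D'+R')\ge\phi(D')/2$, and so
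$$\omega(D'+R')\le2\omega(D').\tag{5}$$
We also have $\omega\phi\le\eta$. Splitting according to whether $D''+R''$ is good gives
$$\omega(D'+R')\,G(D'+R')(\mathcal S)\le\eta+2\omega(D')\,\mathbb E\big[\mathbf 1\{D''+R''\text{ is good}\}F(D''+R'')(\mathcal S)\mid D',R'\big].$$

Condition on success of the coin of $R$ in the first thinning. For a row, $R''$ is independent of $(D',D'')$. Depending on its second row coin, it is either blank or i.i.d. from $(\gamma/2)P+(1-\gamma/2)\mathbf 1_*$. Thus Lemma 4 applies. For an entry, goodness implies $|T(D'')|>N$, so the first claim of Lemma 1 applies. In both cases, the expectation of the last display is at most
$$2eH(D^0)(\mathcal S)+\eta+8b\zeta.$$
The choices of $q$ and $\delta_0$ give $\eta+8b\zeta\le\delta^2/2=\beta\delta$.

With probability $1-\gamma$, the first coin of $R$ fails and the contribution is that of $D^0$. Consequently,
$$(1-\gamma)H(D^0)(\mathcal S)\le\mathbb E_RH(D^0+R)(\mathcal S)\le(1+5\gamma)H(D^0)(\mathcal S)+\beta\delta.$$
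By (5), every value of $R$ also satisfies $|Z(D^0+R)-Z(D^0)|\le\gamma Z(D^0)$. Substituting into (4) gives
$$\frac{1-\gamma}{1+\gamma}\,\mathcal M(D^0)(\mathcal S)\le\mathbb E_R\mathcal M(D^0+R)(\mathcal S)\le\frac{1+5\gamma}{1-\gamma}\,\mathcal M(D^0)(\mathcal S)+\delta.$$
Apply the upper bound to one choice of the distribution or entry, and the lower bound to the other. Since $(1+5\gamma)(1+\gamma)/(1-\gamma)^2\le e^{10\gamma}=e^\epsilon$, both claims follow. ∎

### C.2 Proof of Theorem 2

The running time is clear. Fix a round, the past outputs, a task $i$ and the other tasks' data. Put $\epsilon'=\epsilon/q$. For an event concerning this round's output, let $u$ be its probability without task $i$. Let $u_P$ be its probability when task $i$ has distribution $P$. We claim that
$$(1-\epsilon'/3)u-e^{-q}\le u_P\le e^{\epsilon'/3}u+e^{-q}.\tag{6}$$

The inner-product test is test (1) of order two, with $\lambda^2=2$ and $\psi_o(z)=\langle o,z\rangle$ for standard Gaussian $o$. For independent copies $z,z'$ of the task's clipped vector,
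$$\alpha^2=b^2\,\mathbb E\langle z,z'\rangle,\qquad \nu^2=b^2\,\mathbb E\langle z,z'\rangle^2.$$
If $\alpha\ge4$ or $\nu\ge4$, each test fails with probability at least $1/3$ by Lemma 3. The task is then accepted with probability at most $e^{-q}$, by Hoeffding's tail bound, and (6) holds.

Otherwise, $|\mathbb E\langle z,z'\rangle^j|\le16/b^2$ for all $j\ge1$. Condition on $\mathbf v_i$ and on the acceptance decision. Both are independent of the vectors that enter the sum, and a rejected task has no effect.

Let $\Lambda$ be the density of $z\mathbf v_i^{\rm T}+s\mathbf G$ relative to $s\mathbf G$. Its degree-$j$ Hermite component has squared $L_2$ norm
$$\frac{\|\mathbf v_i\|^{2j}\,\mathbb E\langle z,z'\rangle^j}{j!\,s^{2j}}.$$
By (F4),
$$\|\Lambda-1\|_q\le\frac4b\sum_{j\ge1}\Big(\frac{\sqrt q}s\Big)^j\le\frac{\epsilon'}{10b}.$$
By (F3), adding one random term changes a probability $p$ by at most $\epsilon'(p+e^{-q})/(3b)$. This holds for every center of the Gaussian. The bound is affine in $p$, so it survives averaging over the terms already added. Iterating $b$ times proves (6).

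It follows that $u_P\le e^{\epsilon'}u_{P'}+4e^{-q}$ for all $P,P'$. Each round uses records independent of the past, so (F5) applies to the $q$ rounds. Finally, $4qe^{-q}\le\delta$. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

If $b=0$, then (2) implies $m\ge2N/\epsilon$, and the conclusion holds exactly. Otherwise $b\ge n/(8q^2)$. Put $\bar m=\gamma^2m$. By (2), the quantities
$$X_0=\frac q{\bar m},\qquad X_1=\frac{qN}{\bar mb},\qquad X_2=\frac{q^2N^2}{\bar m^3b},\qquad X_3=\frac{qh\sqrt N}{\bar m}$$
are all below a sufficiently small constant. In particular, $\lambda^2\ge q$ and $N_0\ge\max\{b,4N\}$.

We first show that $D''=\mathrm{Thin}_{1/2}(\mathrm{Thin}_\gamma(D))$ is good with high probability. Its pool size is a sum of $m$ independent variables in $[0,b]$ and has mean $4N_0$. By the Chernoff bound, it is at least $2N_0\ge N_0+b$ except with probability $e^{-\bar m/32}$.

Condition on the row coins and on the coins of the training entries, and suppose the pool is this large. An erased row passes all its tests. Fix a surviving row $i$, an index $t<b$ and one test group. The pool $T_{i,t}$ satisfies the hypotheses of Lemma 2 with $P=P_i$. The test group is independent of this pool and is i.i.d. from a mixture of $P_i$ and blanks.

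Blanks only reduce the quantities $\alpha,\nu$ of Lemma 3. Taking norms over the pool, Lemma 2 and Jensen's inequality give
$$\frac{\|\alpha\|_{2q}}\lambda\le\frac{Cb\sqrt q}\lambda\Big(\frac1{\sqrt{N_0}}+\frac h{\sqrt N}\Big)\le C\big(\sqrt{X_2}+X_3\big)\le1,$$
$$\frac{\|\nu\|_q}{\lambda^2}\le\frac{Cb(1+h)\sqrt{q/N}}{\lambda^2}\le C\big(\sqrt{X_1X_2}+X_1X_3\big)\le\frac13.$$
By Lemma 3, the test fails with probability at most $2\cdot3^{-q}$. There are at most $3qbm\le mn$ tests, so
$$\mathbb P[D''\text{ is not good}]\le e^{-\bar m/32}+2mn\,3^{-q}\le\delta^3/16.$$

Since $1-\omega\le\phi/\eta$, we obtain $\mathbb E[1-Z(D)]\le\delta/4$. By (4), both $\mathcal M(D)$ and $\mathbb E[F(D'')\mid D]$ dominate the measure $H(D)/(1+\beta)$. Their total variation distance is therefore at most $1-Z(D)+\beta$, which has mean at most $3\delta/4$.

The law $F(D'')$ runs $\mathcal A$ at positions that are independent of the data and symmetric in the tasks, unless the pool has fewer than $N$ entries. That event has probability at most $\delta/4$ and depends only on the coins. On it, choose $N$ positions uniformly instead. This proves Theorem 3.

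For Corollary 1, note that
$$(N^2/n)^{1/3}=(N/n)^{1/3}(\sqrt N)^{2/3}\le N/n+\sqrt N.$$
In part 1, $m\ge\sqrt{mn}$, so (2) holds. In part 2, each label has conditional probability in $[1/4,3/4]$ after flipping. Episodes of size $r$ therefore have heterogeneity at most $3^r-1$. They are i.i.d. within a task, and changing one record changes only one episode. Theorems 1 and 3 apply. ∎

### C.4 Proof of Theorem 4

Constants here may depend on $c_0,C_0$. The error is always at most $4$. We may therefore assume that $b\ge CkL^2$, $m\ge CkL^2$, and that
$$\xi:=C\Big(\sqrt{\frac{kd}{mb}}+\frac{k\sigma\sqrt d}m\Big),\qquad\text{where }\sigma=\frac{2\Gamma s}b,$$
is below a small constant. Otherwise the claimed bound is trivial. We analyze the process without clipping or rejection and show that neither occurs before the last step. The failure probabilities below sum to at most $\delta$.

*Concentration.* The vector $y\mathbf x$ has mean $\mathbf w_i$, second moment at most $4\mathbf I$, and subexponential norm $O(1)$ in every unit direction. Let $\mathbf Z$ have columns $\bar{\mathbf g}_i-\mathbf w_i$, computed from fresh records.

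Fix a matrix $\mathbf B$ with orthonormal columns and a matrix $\mathbf V$ whose $m$ rows have norm at most $2$. Let $t\ge CL$ be at least their total number of columns. Bernstein's inequality and a union bound over $1/4$-nets give
$$\|\mathbf B^{\rm T}\mathbf Z\mathbf V\|\le C\big(\|\mathbf V\|\sqrt{t/b}+t/b\big)\tag{7}$$
except with probability $e^{-t}$. In particular, $\|\mathbf U^{\rm T}(\bar{\mathbf g}_i-\mathbf w_i)\|^2\le C(k+L)/b\le1$ for every task. If $\ell=d$, this proves the theorem. Assume from now on that $\ell<d$.

The last bound shows that no $\mathbf v_i$ is clipped. Gaussian tail bounds give $\|y\mathbf x\|\le\Gamma$ for all records. For the unclipped vectors, $\alpha\le b/\Gamma$ and $\nu\le4b\sqrt d/\Gamma^2$ are small constants. By part 1 of Lemma 3, each test fails with probability at most $1/12$. A task is thus rejected in a given round with probability at most $e^{-q}$.

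*One round.* After multiplication by $2\Gamma/b$, the published matrix is
$$\mathbf Y=\mathbf W\mathbf W^{\rm T}\mathbf U+\mathbf E,\qquad \mathbf E=\mathbf W\mathbf Z'^{\rm T}\mathbf U+\mathbf Z\mathbf V+\sigma\mathbf G.$$
Here $\mathbf V=(\mathbf W+\mathbf Z')^{\rm T}\mathbf U$, and $\mathbf Z'$ is an independent copy of $\mathbf Z$.

The rows of $\mathbf Z'^{\rm T}\mathbf U$ are independent and have second moment at most $4\mathbf I/b$. Truncate them at squared norm $C\ell/b$, which with high probability changes none of them. The matrix Chernoff bound then gives $\|\mathbf Z'^{\rm T}\mathbf U\|^2\le C(m+L\ell)/b$. Hence $\|\mathbf V\|\le C\sqrt{m/k}$.

Let $\mathbf B$ be an orthonormal basis for the range of $\mathbf W$, and put $\varrho=c_0m/k$. Apply (7) to the first two terms of $\mathbf E$, and the standard operator norm bound for Gaussian matrices to the third. Using $\sigma\ge\sqrt d/b$, we get
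$$\|\mathbf E\|\le\xi\varrho,\qquad \|\mathbf B^{\rm T}\mathbf E\|\le\xi\varrho\sqrt{\ell/d}.$$

*Convergence.* Let $\kappa$ be the $k$-th singular value of $\mathbf B^{\rm T}\mathbf U$. Initially $\kappa\ge c\sqrt{\ell/d}$. Indeed, the initial Gaussian matrix has norm at most $C\sqrt d$, and its $k\times\ell$ projection has least singular value at least $c\sqrt\ell$.

Whenever $\kappa\ge c\sqrt{\ell/d}$, the $k$-th singular value of $\mathbf B^{\rm T}\mathbf Y$ is at least $\varrho\kappa/2$. For a unit vector $\mathbf u$ in the range of $\mathbf W$, we can therefore choose $\mathbf a$ with $\mathbf B^{\rm T}\mathbf Y\mathbf a=\mathbf B^{\rm T}\mathbf u$ and $\|\mathbf a\|\le2/(\varrho\kappa)$. Then $\mathbf Y\mathbf a-\mathbf u$ is orthogonal to that range and has norm at most $2\xi/\kappa$. It follows that
$$\kappa_{\rm new}^{-2}\le1+4\xi^2\kappa^{-2}.$$
Since $\xi$ is small, this preserves the lower bound on $\kappa$. After $q$ rounds it gives $\kappa^{-2}\le1+8\xi^2$.

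Thus $\|(\mathbf I-\mathbf U\mathbf U^{\rm T})\mathbf w_i\|^2\le8\xi^2$ for every $i$. The last step adds squared error at most $C\ell/b$, and its clipping cannot increase the error. Substituting $\sigma=\tilde O((1+\sqrt d/n)/\epsilon)$ proves the bound.

For the last claim, $m\ge kn$ gives $k^2d/m^2\le kd/(mn)$. The remaining term is $(kd/(mn))^2$, which is at most $kd/(mn)$ whenever the claim is nontrivial. ∎

### C.5 Proof of Theorem 5

Let $\bar x_i$ be the mean of task $i$'s records. Put $v=\tau^2/d+1/n$ and $\kappa=vd$. The posterior means of $\mu$ given all the data, and given $\mathcal D_{[-i]}$, are
$$\hat\mu=\frac{\sum_j\bar x_j}{m+\kappa},\qquad \hat\mu_{-i}=\frac{\sum_{j\ne i}\bar x_j}{m-1+\kappa}.$$
Given $\mathcal D_{[-i]}$, the vectors $\mathbf w_i-\hat\mu_{-i}$ and $\bar x_i-\hat\mu_{-i}$ are centered isotropic Gaussians. Their respective coordinate variances are
$$s_1^2=\frac{\tau^2}d+\frac v{m-1+\kappa},\qquad s_2^2=s_1^2+\frac1n=\frac{v(m+\kappa)}{m-1+\kappa}.$$
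Direct summation gives $\sum_i(\bar x_i-\hat\mu_{-i})=s_2^2d\,\hat\mu$. Gaussian conditioning gives
$$\mathbb E[\mathbf w_i-\hat\mu_{-i}\mid\text{data}]=(s_1^2/s_2^2)(\bar x_i-\hat\mu_{-i}).$$
Since $\mathbb E\langle O,\hat\mu\rangle=\mathbb E\langle O,\mu\rangle\ge1/2$, it follows that
$$\sum_i\mathbb E\langle O,\mathbf w_i-\hat\mu_{-i}\rangle\ge\frac{s_1^2d}2,\qquad \sum_i\mathbb E\langle O,\bar x_i-\hat\mu_{-i}\rangle\ge\frac{s_2^2d}2.\tag{8}$$

*Part 1.* Let $O'$ be the output when task $i$ instead samples from $\mathcal N(0,\mathbf I_d)$. Given $\mathcal D_{[-i]}$, it is independent of $\mathbf w_i$. Apply model hiding conditionally on $(\mathbf w_i,\mathcal D_{[-i]})$ and integrate the tail probabilities:
$$\mathbb E\langle O,\mathbf w_i-\hat\mu_{-i}\rangle\le e\,\mathbb E\big[\langle O',\mathbf w_i-\hat\mu_{-i}\rangle\big]_++\delta\,\mathbb E\|\mathbf w_i-\hat\mu_{-i}\|\le\frac{es_1}{\sqrt{2\pi}}+\delta s_1\sqrt d\le3s_1.$$
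With (8), this gives $m\ge s_1d/6$.

Separately, $1/4\le\mathbb E\|\hat\mu\|^2=m/(m+\kappa)$, so $d\le3mn$. Therefore
$$s_1^2\ge\frac{\tau^2}d+\frac1{mn+d}\ge\frac{\tau^2}d+\frac1{4mn}.$$
We conclude that $m\ge d/(3n)$, $m\ge\tau\sqrt d/6$ and $m^3n\ge d^2/144$.

*Part 2.* Apply task privacy in the same way to $\bar x_i-\hat\mu_{-i}$, conditionally on all the data. This gives $m\ge s_2d/6\ge d/(6\sqrt n)$.

*An exempt task.* Its term in the $j$-th sum of (8) is at most $(s_j^2/s_2)\sqrt d\le s_j^2\sqrt{nd}$. For $n\le d/16$, this is at most $s_j^2d/4$. Only the constants change.

*Part 3.* Replace the $m$ task distributions by $\mathcal N(0,\mathbf I_d)$, one at a time. Probabilities change by a factor of at most $e^m$, and the output becomes independent of $\mu$. Hence $\mathbb P[\langle O,\mu\rangle>1/4]\le e^{m-d/32}$.

On the other hand, $\mathbb E\langle O,\mu\rangle\ge1/2$ and $\mathbb E\langle O,\mu\rangle^2\le1$. By Cauchy–Schwarz, the same probability is at least $1/16$. Since $m\ge1$, we obtain $m\ge cd$. ∎

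### C.6 Proof of Corollary 2

We may assume that $N\le mn$. Take $d=\lfloor cN/L\rfloor$; if $d=0$, the claim is trivial. Let $\mathcal A$ do the following:

1. Clip the $N$ records to radius $C\sqrt{dL}$ and average them.
2. Add Gaussian noise of standard deviation $CL\sqrt d/N$ to each coordinate.
3. Round to a fine grid and normalize to unit length.

This is $(1,\delta_0)$-DP by the standard Gaussian mechanism.

Use the tasks of Section 4.5 with $\tau=ch/L$. For any $N$ distinct positions chosen independently of the data, the unclipped average has mean squared distance at most $\tau^2+d/N$ from $\mu$. Clipping is unlikely, and the noise has root mean square norm $CLd/N$. With suitable constants, the vector before normalization is within $1/100$ of $\mu$ with probability at least $1-10^{-4}$. On this event,
$$\langle O,\mu\rangle\ge\|\mu\|-1/50.\tag{9}$$

For $h>0$, Gaussian tasks do not have bounded density ratios, so we truncate them. Except with probability $10^{-4}$, all $j$ satisfy $\|\mathbf w_j-\mu\|\le C\tau\sqrt L$. Condition each $P_i$ on
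$$\{x:\ |\langle x-\mu,\mathbf w_j-\mu\rangle|\le h/16\ \text{ for all }j\}.$$
By a Gaussian tail bound and a union bound, this changes the law of the whole input by at most $10^{-4}$ in total variation.

On this set, the log-density ratio of each $P_i$ to $\mathcal N(\mu,\mathbf I_d)$ has absolute value at most $h/8$. The conditioned distributions therefore have pairwise density ratios at most $e^{h/2}\le1+h$. For $h=0$, no truncation is needed.

An algorithm satisfying the conclusion of Theorem 3 must consequently satisfy (9) on the Gaussian tasks with probability at least $0.999$. Here we replace any output outside the unit ball by $0$. Using $\mathbb E\|\mu\|\ge\sqrt{2/\pi}$ and $\mathbb E\|\mu\|^2=1$, we obtain
$$\mathbb E\langle O,\mu\rangle\ge\sqrt{2/\pi}-1/50-2\sqrt{0.001}>1/2.$$
The algorithm therefore finds the center. Parts 1 and 2 of Theorem 5 give the two lower bounds. ∎
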